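\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Transformation Budgets for Kernel Two-Sample Tests Invariant under Finite Groups and Planar Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel two-sample tests are made invariant under a group by applying transformations to the data, usually the same number to every observation. We determine how many transformations are needed. We consider all tests, adaptive or not, that create $T\ge n$ transformed copies from two samples of size $n$ and use the Gram matrix of these copies. Let the group be finite of order $N$, with arbitrarily many orthonormal free orbits, as for cyclic time shifts. For distributions carried by $K$ orbits, the minimax separation in total variation on the quotient is
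\[
\frac{K^{1/4}}{n^{1/2}}+\frac{K^{1/2}}{n^{3/4}}+\Big(\frac{NK^2}{nT^2}\Big)^{1/4}+\frac{(NK)^{1/2}}{T},
\]
up to constants and truncation at one. We also obtain the minimax rate for images under continuous rotations, under entropy and H\"older conditions, when the entropy exponent of the quotient is at most four times the smoothness. The optimal test transforms a few observations many times. In the finite case and at separation $1/2$, non-adaptive tests with equal budgets need more transformations, by a factor of order at least $\min(N,K)^{1/6}$.
\end{abstract}

\section{Introduction}

A periodic signal is recorded from an arbitrary starting time, and an image is taken at an arbitrary angle. When two collections of such objects are compared, a difference in starting times or in angles should not count as a discovery. If the nuisance transformations form a group, the appropriate null hypothesis is that the two distributions coincide on the space of orbits. Giacofci, Meynaoui and Podgorny \cite{GMP} test this hypothesis with the maximum mean discrepancy (MMD) \cite{Gretton} of a kernel averaged over the group, and they prove consistency when the average is computed exactly. In their implementation, the average is replaced by a Monte Carlo sum over $S$ random transformations of each argument. They choose $S$ by experiment, and they compare the resulting test with one that first aligns the signals.

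\medskip
Averaging and aligning are two ways of spending one resource, namely the number of times that a transformation is applied to an observation. Approximations of group averages have been studied for invariant kernels \cite{Haasdonk,Mroueh} and for data augmentation \cite{Chen}. Tahmasebi, Weber and Jegelka \cite{TWJ} recently showed that a random subset of the group can give the same minimax learning rates as the whole group. For testing without a group, the optimal sample size is known on finite sets \cite{Batu,Valiant,CDVV,DK} and over H\"older classes \cite{APS}. Related work allows samples of unequal sizes \cite{BV} or conditional sampling \cite{CRS}. In all of these testing problems, one sees at no cost whether two observations are the same. For orbits, this information has to be paid for.

\medskip
We therefore ask which differences can be detected with $n$ observations and $T$ transformations, and how the transformations should be allocated. We answer this for \emph{Gram tests}, which see the data only through inner products between transformed observations. They may choose each transformation in the light of all earlier ones. The class contains the Monte Carlo MMD test with a Gaussian kernel, and also alignment to a medoid by a search over shifts. To our knowledge, the joint dependence on $n$ and $T$ had not been determined before.

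\medskip
\textbf{Contributions.} We prove the following results.
\begin{itemize}
\item \textbf{An invariant test with unequal budgets.} For compact groups, we construct a test that explores the orbits of a few observations thoroughly and transforms the others only a few times. Its level is controlled in finite samples under every null distribution. Its power is guaranteed under covering and regularity conditions (Theorem~\ref{th:upper}).
\item \textbf{The minimax rate for finite groups.} For distributions carried by $K$ orbits, and for actions with arbitrarily many orthonormal free orbits, this test is rate optimal among Gram tests for all $T\ge n$. The constants do not depend on the group (Theorem~\ref{th:finite}).
\item \textbf{The minimax rate for rotated images.} The test is also rate optimal among Gram tests over a nonparametric class of functional data, with quotient entropy exponent $d$, orbit exponent $r\ge1$ and smoothness $s\in[d/4,1]$. On average, a bounded number of rotations per observation achieves the rate of an unlimited budget exactly when $d+2r\le4s$ (Theorem~\ref{th:smooth}).
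\item \textbf{Equal budgets are suboptimal.} In the finite setting at separation $1/2$, a non-adaptive test that transforms all observations equally often needs at least of order $N^{1/2}K^{2/3}$ transformations, whatever its statistic (Theorem~\ref{th:balanced}). When $N\le K$, our test needs only of order $N^{1/3}K^{2/3}$.
\end{itemize}

\textbf{Organization of the paper.} Section~\ref{sec:background} describes the testing problem and the cost model. Section~\ref{sec:main} introduces the test, states the rates and draws their consequences for the choice of a budget. Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\subsection{Review on invariant two-sample tests}

Let $G$ be a compact metrizable group with Haar probability $\lambda$. It acts continuously on a separable Hilbert space $\X$ by linear isometries $\varphi_g$, and $\Pi$ denotes the projection onto $\X/G$. From independent i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, we test
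\[
\mathcal H_0:\Pi_*P=\Pi_*Q\quad\mbox{against}\quad\mathcal H_1:\TV(\Pi_*P,\Pi_*Q)\ge\eps .
\]
Put $\bar P=(P+Q)/2$. Let $\beta$ be a density of $\Pi_*P-\Pi_*Q$ with respect to $\Pi_*P+\Pi_*Q$, regarded as an invariant function from $\X$ to $[-1,1]$. Then
\[
\TV(\Pi_*P,\Pi_*Q)=\int|\beta|\,\mathrm d\bar P .
\]
For compact groups, the test of \cite{GMP} uses the kernel $\iint k(\varphi_g(x),\varphi_h(y))\,\mathrm d\lambda(g)\,\mathrm d\lambda(h)$. In the examples $k$ is Gaussian, and each integral is approximated with $S$ random elements of $G$. Drawing these elements once per observation produces $2nS$ transformed observations.

\subsection{Group actions with a budget}

A \emph{view} is a point $\varphi_h(X_i)$ or $\varphi_h(Y_i)$ with $h\in G$. An untransformed observation also counts as a view. An \emph{$(n,T)$-Gram test} requests at most $T$ views, one after another. After each request it receives the inner products of the new view with itself and with all earlier views. Its requests and its decision are measurable functions of what it has received and of independent randomness. Such a test can evaluate any radial or dot-product kernel on its views, with any data-driven bandwidth, and we do not charge for these evaluations.

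Fix $\alpha\in(0,1/4]$. For a class $\mathcal C$ of pairs $(P,Q)$, let $\eps^*(n,T;\mathcal C)$ be the infimum of the $\eps\in(0,1]$ for which some $(n,T)$-Gram test has both error probabilities at most $\alpha$ over $\mathcal C$. We set $\inf\emptyset=1$. A test with $T$ views touches at most $T$ observations, so we assume $T\ge n$ without loss of generality. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$, unless stated otherwise.

\section{Invariant two-sample tests under a transformation budget}\label{sec:main}

\subsection{The anchored test}

A \emph{matching rule} is a relation $x\approx y$ of the form $\|x-y\|\le\delta_0$, where $\delta_0\ge0$. Fix such a rule and elements $h_1,\dots,h_N$ of $G$. We say that $(P,Q)$ is \emph{$(K,\eta)$-resolved} if $\bar P$ is carried by the union $\X_0$ of at most $K$ disjoint invariant Borel sets, called cells, with the following two properties.
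\begin{enumerate}[label=(M\arabic*)]
\item If $x$ and $y$ lie in the same cell and $1\le v\le N$, then
\[
\lambda\{g:\varphi_g(y)\approx\varphi_{h_i}(x)\mbox{ for some }i\le v\}\ge v/N .
\]
\item If $x,y\in\X_0$ and $x\approx y$, then $|\beta(x)-\beta(y)|\le\eta$.
\end{enumerate}
Thus $K$ measures the size of the quotient and $N$ the size of an orbit. For example, let $G=\{h_1,\dots,h_N\}$ be finite and let $\approx$ be equality. Then every pair carried by $K$ orbits is $(K,0)$-resolved.

Let $A$ be a large integer depending only on $\alpha$, and set
\[
\ell=\min\big(n,\lceil K/\eps^2\rceil\big),\qquad S=\lceil T/\ell\rceil,\qquad M=\lceil N/S\rceil,\qquad m=\Big\lceil\frac{A^3K^2}{\ell^2\eps^4}\Big\rceil .
\]
For $j\ge0$, set
\[
b_j=\frac{2^jm\eps}{A},\qquad m_j=\lceil2^{3j/2}m\rceil,\qquad L_j=\log\frac{2^{j+3}m_j}{\alpha},\qquad k_j=\Big\lceil\frac{32L_j}{b_j^2}\Big\rceil .
\]
The \emph{anchored test} proceeds as follows.
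\begin{enumerate}
\item \textbf{Pooling.} Draw independent fair signs $\sigma_i$, called labels. Let $Z_i$ be a Haar-random transform of $X_i$ if $\sigma_i=1$, and of $Y_i$ otherwise.
\item \textbf{Table.} Call $Z_1,\dots,Z_\ell$ the table points, and request $S$ independent Haar-random views of each. The later $Z_i$ serve as \emph{anchors}. To \emph{scan} an anchor $a$ is to request $\varphi_{h_1}(a),\dots,\varphi_{h_M}(a)$ in this order. The scan \emph{finds} a table point when one of these views matches one of the views of that point.
\item \textbf{Quadratic stage.} Scan $m$ anchors. Assign each table point that is found to the first anchor that finds it. An anchor and the points assigned to it form a cluster $C$. Reject if
\[
W=\sum_C\frac1{|C|}\sum_{i\ne i'\in C}\sigma_i\sigma_{i'}\ \ge\ \sqrt{4m/\alpha}.
\]
\item \textbf{Block stages.} For each $j$ with $b_j<1$, scan $m_j$ new anchors. Stop a scan as soon as it has found $k_j$ table points, breaking ties by index, and call these points a block. Reject if the average label of some such block is at least $b_j/4$ in absolute value.
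\end{enumerate}
The block stages are abandoned if they consume more than a fixed multiple of $T$ views.

The statistic $W$ has the normalization of Chan, Diakonikolas, Valiant and Valiant \cite{CDVV}. The relation $SM\ge N$ is the baby-step giant-step principle \cite{Shanks}. The block stages catch rare orbits with a large discrepancy, and follow Levin's work-investment strategy (see \cite{Goldreich}).

\begin{theorem}\label{th:upper}
There is a constant $C=C(\alpha)$ with the following property. Let $\eps\in(0,1]$ and $T\ge n$, and assume that
\begin{equation}\label{eq:cond}
n\ge C\Big(\frac{K^{1/2}}{\eps^2}+\frac{K^{2/3}}{\eps^{4/3}}\Big),\qquad
T^2\ge CN\Big(\frac{K^2}{n\eps^4}+\frac K{\eps^2}\Big),\qquad
\eta^2\le\frac{\eps^2}{C}\min\Big(1,\frac nK\Big).
\end{equation}
Then the anchored test, with its inputs $n,T,K$ adjusted by constant factors, is an $(n,T)$-Gram test. It has level $\alpha$ for every pair with $\Pi_*P=\Pi_*Q$. It has power at least $1-\alpha$ against every $(K,\eta)$-resolved pair with $\TV(\Pi_*P,\Pi_*Q)\ge\eps$.
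\end{theorem}

\subsection{Minimax rates}

\textbf{Finite groups.} Call an action of a finite group \emph{rich} if, for every $J$, there are $f_1,\dots,f_J\in\X$ such that the family $(\varphi_g(f_j))_{g\in G,\,j\le J}$ is orthonormal. The shifts by multiples of $1/N$ on $L^2(\mathbb S^1)$, where $\mathbb S^1=\mathbb R/\mathbb Z$, form a rich action: take normalized indicators of disjoint subintervals of $[0,1/N)$. Every finite group has a rich action on $\ell^2(G\times\mathbb N)$. Let $\mathcal C_K$ be the class of pairs such that $\bar P$ is carried by at most $K$ orbits.

\begin{theorem}\label{th:finite}
Consider a rich action of a group of order $N$. For all $K\ge2$ and $T\ge n\ge1$,
\[
\eps^*(n,T;\mathcal C_K)\asymp\min\bigg\{1,\ \frac{K^{1/4}}{n^{1/2}}+\frac{K^{1/2}}{n^{3/4}}+\Big(\frac{NK^2}{nT^2}\Big)^{1/4}+\frac{(NK)^{1/2}}T\bigg\}.
\]
The upper bound does not require richness.
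\end{theorem}

The first two terms form the rate of \cite{CDVV}, which applies when the orbits are observed directly. The last two terms are the cost of finding out which observations share an orbit.

\medskip
\textbf{Image rotations.} Let $G=\mathbb S^1$ act on $\X=L^2(\mathbb S^1\times[0,1])$ by shifts of the first variable. This describes rotations of images in polar coordinates. Given $\Lambda\ge1$, let $\mathcal C(s,d,r)$ be the class of pairs carried by an invariant Borel set $\X_0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\delta\in(0,1]$, the set $\X_0$ splits into at most $\Lambda\delta^{-d}$ invariant Borel sets of diameter at most $\delta$ for the quotient distance $\min_\tau\|x-\varphi_\tau(y)\|$.
\item For $x\in\X_0$ and $\tau\in\mathbb S^1$, we have $\|\varphi_\tau(x)-x\|\le\Lambda|\tau|^{1/r}$.
\item A version of $\beta$ satisfies $|\beta(x)-\beta(y)|\le\Lambda\|x-y\|^s$ on $\X_0$.
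\end{enumerate}
The set $\X_0$ is unknown to the test, and no density is assumed for $\bar P$.

\begin{theorem}\label{th:smooth}
Let $0<s\le1$, $0<d\le4s$ and $r\ge1$. For all $T\ge n\ge1$,
\[
\eps^*\big(n,T;\mathcal C(s,d,r)\big)\asymp n^{-\frac{2s}{4s+d}}+(nT^2)^{-\frac{s}{4s+2d+r}}+T^{-\frac{2s}{2s+d+r}},
\]
with constants depending only on $\alpha,\Lambda,s,d,r$.
\end{theorem}

The main difficulty in the lower bounds is that an adaptive test also learns from views that match nothing. Its posterior on the orbits then has no product structure. We avoid this posterior by splitting each observation into an address, whose law is the same under both hypotheses, and a hidden mark. A mark can affect the test only after two addresses have met, and we bound the number of such meetings.

\subsection{Choosing the budget in practice}

\textbf{Transformations per observation.} In Theorem~\ref{th:finite}, the last two terms are dominated by the first two exactly when
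\[
T/n\gtrsim\sqrt{N\min(1,K/n)} .
\]
An average budget of order $\sqrt N$ is therefore always enough, and a bounded one is enough once $n\gtrsim NK$. In Theorem~\ref{th:smooth}, the first term dominates exactly when
\[
T/n\gtrsim n^{\frac{(d+2r-4s)_+}{2(4s+d)}} .
\]
For this class, invariance thus costs a bounded number of rotations per observation if and only if $d+2r\le4s$.

\medskip
\textbf{Total cost.} If observations are plentiful, we may take $n=T$. By Theorem~\ref{th:finite}, for $\eps$ below a small constant, the least number of views is of order
\[
\frac{K^{1/2}}{\eps^2}+\frac{N^{1/3}K^{2/3}}{\eps^{4/3}}+\frac{(NK)^{1/2}}{\eps}.
\]
Call a Gram test \emph{balanced} if it requests the same number $S$ of views of each of its $2n$ observations, with group elements chosen independently of the data. The Monte Carlo MMD test, with $S$ elements drawn per observation, is balanced.

\begin{theorem}\label{th:balanced}
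Consider a rich action of a group of order $N$, and let $K\ge125$. If a balanced test has both error probabilities at most $\alpha$ over $\mathcal C_K$ at separation $1/2$, then it uses $T\ge cN^{1/2}K^{2/3}$ views, where $c>0$ is absolute.
\end{theorem}

At this separation and for $N\le K$, aligning every observation by exhaustive search costs at least of order $NK^{2/3}$ views, and balanced averaging costs at least of order $N^{1/2}K^{2/3}$. The anchored test costs $O(N^{1/3}K^{2/3})$. For general $N$ and $K$, it improves on balanced tests by a factor of order at least $\min(N,K)^{1/6}$. It has no block stages when $\eps=1/2$, so this gain comes from the unequal allocation alone and requires no adaptivity.

\begin{remark}
The lower bounds concern Gram tests. They do not apply to procedures that use a formula for the action, for instance through Fourier coefficients, or that compare the data with external templates. We have not optimized the constants and make no claim about performance in small samples.
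\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

We first choose $A$ large in terms of $\alpha$, and then $C$ large in terms of $A$. We may assume $K\ge A^4$, and it is enough to show that the test uses $O(n)$ observations and $O(T)$ views. Indeed, one can then replace $K$ by $\max(K,A^4)$, divide $n$ and $T$ by a constant, and enlarge $C$.

Put $x=K/(\ell\eps^2)\ge1/2$ and $\tau=A\sqrt m$, so that $A^3x^2\le m\le2A^3x^2$. If $\ell=n$, then \eqref{eq:cond} gives $x^2\le\min(K/C^2,n/C^3)$. Otherwise $x\le1$ and $K\le\ell\le n$. In both cases $\ell\ge\min(n,K)$, and so $x\eta^2\le1/C$. It follows that
\begin{equation}\label{eq:param}
A^3/4\le m\le\min(K,n),\qquad 9m\eta^2\le\tau,\qquad 10\eta\le\eps\le b_0 .
\end{equation}
For $b_j<1$ we have $k_j\le33L_j/b_j^2$, and therefore
\begin{equation}\label{eq:star}
\frac{m_jk_jK}{\ell}\le66\cdot2^{-j/2}L_j\frac{A^2x}{m}\le66\cdot2^{-j/2}L_j\sqrt{\frac Am}\le2^{-j/4}.
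\end{equation}
The last step holds for large $A$, because $L_j\lesssim(j+1)\log m$ and $m\ge A^3/4$.

\medskip
\textbf{Level.} Let $f$ be bounded and Borel, with orbit average $\bar f$. Then
\[
\E[\sigma_if(Z_i)]=\frac12\int\bar f\,\mathrm d(P-Q)=\int\bar f\beta\,\mathrm d\bar P=\E[\beta(Z_i)f(Z_i)].
\]
Let $\mathcal F$ be generated by the $Z_i$ and by the group elements used for the table. Given $\mathcal F$, the labels are thus independent with means $\beta_i=\beta(Z_i)$. All clusters and blocks are $\mathcal F$-measurable.

Under $\mathcal H_0$, the statistic $W$ has conditional mean zero and variance at most $2m$. By Chebyshev's inequality, the quadratic stage rejects with probability at most $\alpha/2$. By Hoeffding's inequality, the block stages reject with probability at most $\sum_j2m_je^{-L_j}\le\alpha/2$.

\medskip
From now on, $(P,Q)$ is $(K,\eta)$-resolved. Index the cells of positive mass by $o$. Let $p_o$ be the $\bar P$-mass of cell $o$, and let $\bar\beta_o$ be the value of $\beta$ at one of its points. By (M1) and (M2), $|\beta-\bar\beta_o|\le\eta$ on this cell. Given an anchor in cell $o$, the first $v\le M$ steps of its scan find the table points independently, each with probability at least
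\begin{equation}\label{eq:find}
p_o\big(1-(1-v/N)^S\big)\ge\frac{p_ov}{2M}.
\end{equation}

\textbf{Cost.} The table uses $\ell S\le2T$ views. The quadratic stage uses $mM\le m+mN\ell/T$ views, which is $O(T)$ by \eqref{eq:cond}.

Consider an anchor of block stage $j$ that lies in cell $o$, and put $v_0=4Mk_j/(\ell p_o)$. For $v_0\le v\le M$, the expected number of points found in $v$ steps is at least $2k_jv/v_0$. By Chernoff's bound, the scan is unfinished after $v$ steps with probability at most $e^{-v/(4v_0)}$. Its expected length is therefore at most $1+5v_0$. Averaging over $o$ gives at most $1+20Mk_jK/\ell$. By \eqref{eq:star}, the expected cost of all block stages is at most $\sum_j(m_j+20M2^{-j/4})$.

Since $2^j<A/(m\eps)$ at every stage, we have $\sum_jm_j=O(\eps^{-3/2})=O(n)$. The test thus uses $O(n)$ observations, and the block stages use $O(T)$ views in expectation. By Markov's inequality, we can set the cap so that they are abandoned with probability at most $\alpha/4$. The cap also bounds the cost for pairs that are not resolved.

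\medskip
Now assume $\int|\beta|\,\mathrm d\bar P\ge\eps$. The cells with $|\bar\beta_o|\ge4\eta$ satisfy $\sum p_o|\bar\beta_o|\ge\eps-5\eta\ge\eps/2$. Split them into three sets:
\[
O_1=\{|\bar\beta_o|\le b_0,\ \ell p_o\bar\beta_o^2\le200\tau\},\quad
O_2=\{|\bar\beta_o|\le b_0,\ \ell p_o\bar\beta_o^2>200\tau\},\quad
O_3=\{|\bar\beta_o|>b_0\}.
\]
Either $O_1$ or $O_2$ contributes at least $\eps/8$ to the sum, or $O_3$ contributes at least $\eps/4$. Below, $o_A(1)$ denotes a quantity that tends to zero as $A\to\infty$, uniformly in the other parameters.

\medskip
\textbf{Power of the quadratic stage.} Consider a cluster of size $c$ with anchor $a$. Let $U$ be its term in $W$, and let $t$ be the sum of its $\beta_i$. Conditionally on $\mathcal F$, we have $\E U=(t^2-\sum\beta_i^2)/c$. Writing $U$ in terms of the centered labels gives
\[
\Var U\le\frac4{c^2}\sum_i(t-\beta_i)^2+2\le\frac{4t^2}c+6\le4\E U+10 .
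\]
So, with $\Delta=\E[W\mid\mathcal F]$, we have $\Var(W\mid\mathcal F)\le4\Delta+10m$. On the event $\Delta\ge\tau$, Chebyshev's inequality shows that the stage rejects with conditional probability $1-o_A(1)$.

If $|\beta(a)|\ge2\eta$, then (M2) gives $\E U\ge(c-1)\beta(a)^2/4$. Otherwise $\E U\ge-9\eta^2$. Let $I_o$ indicate that one of the $m$ anchors lies in cell $o$. The first such anchor finds each table point of that cell with conditional probability at least $1/2$. Using auxiliary randomness, we can therefore flag each table point with probability exactly $1/2$, independently of the anchors and of its cell, in such a way that flagged points in cells with $I_o=1$ are found.

Let $D_o$ be the number of flagged points in cell $o$. These counts are multinomial with $\ell$ trials and probabilities $p_o/2$, and they are independent of the $I_o$. A found point of cell $o$ is assigned to an anchor $a$ with $|\beta(a)-\bar\beta_o|\le2\eta$. Together with \eqref{eq:param}, this yields
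\[
\Delta\ge\frac1{16}\sum_{o\in O_1\cup O_2}I_oD_o\bar\beta_o^2-\tau .
\]
It remains to show that this sum is at least $32\tau$ with probability $1-o_A(1)$.

Suppose that $O_1$ contributes $\eps/8$, and let $Y=\sum_{O_1}I_oD_o\bar\beta_o^2$. We have $\E I_o\ge\min(1,mp_o)/2$ and $\sum_op_o/\min(1,mp_o)\le1+K/m\le2K/m$. By the Cauchy--Schwarz inequality,
\[
\E Y\ge\frac\ell4\sum_{O_1}\min(1,mp_o)p_o\bar\beta_o^2\ge\frac\ell4\cdot\frac{(\eps/8)^2}{2K/m}=\frac m{512x}\ge\frac{\sqrt A\,\tau}{512}.
\]
For $o\ne o'$, we have $\E I_oI_{o'}\le\E I_o\E I_{o'}$ and $\E D_oD_{o'}\le\E D_o\E D_{o'}$. Moreover $\E D_o^2\le(\E D_o)^2+\E D_o$. Hence $\Var Y\le(200\tau+1)\E Y$, and Chebyshev's inequality gives the claim.

Suppose that $O_2$ contributes $\eps/8$. Its mass is then at least $\eps/(8b_0)=A/(8m)$. With probability at least $1-e^{-A/8}$, some anchor lies in a cell $o\in O_2$. For the first such anchor, $\E D_o=\ell p_o/2\ge100\tau$. So $D_o\ge\ell p_o/4$ with probability $1-o_A(1)$, and then $D_o\bar\beta_o^2\ge50\tau$.

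\medskip
\textbf{Power of the block stages.} Suppose that $O_3$ contributes $\eps/4$. Since $\sum_j2^{-j/2}\le4$, there is a $j$ such that the cells with $b_j<|\bar\beta_o|\le2b_j$ contribute at least $2^{-j/2}\eps/16$. In particular $b_j<1$, and these cells have total mass at least $A/(32m_j)$. Those among them with $p_o\ge A/(64m_jK)$ have total mass at least $A/(64m_j)$. With probability at least $1-e^{-A/64}$, one of them contains an anchor of stage $j$.

By \eqref{eq:find} and \eqref{eq:star}, a full scan of the first such anchor finds a binomial number of table points with mean at least $A\ell/(128m_jK)\ge Ak_j/128$. It therefore yields a block with probability $1-o_A(1)$. On this block $|\beta-\bar\beta_o|\le2\eta\le b_j/2$. The conditional mean of its average label is thus at least $b_j/2$ in absolute value. By Hoeffding's inequality, the block fails to cause rejection with probability at most $e^{-L_j}\le\alpha/8$.

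In all cases the type II error is at most $\alpha/4+\alpha/8+o_A(1)\le\alpha$. \qed

\subsection{A lemma on adaptive searches}\label{sec:search}

In Sections~\ref{sec:search} and~\ref{sec:signs}, either $G$ has order $N$ and $V=\{e\}$, or $G=\mathbb S^1$ and $V=(-1/N,1/N)$ with $N\ge2$. In both cases $\lambda(V)\le2/N$. We use templates $f_{o,w}\in\X$, indexed by a \emph{family} $o\in\{1,\dots,H\}$ and a \emph{mark} $w$, such that
\begin{equation}\label{eq:templates}
\langle\varphi_g(f_{o,w}),\varphi_{g'}(f_{o',w'})\rangle=\mathbf 1\{(o,w)=(o',w')\}\,\kappa(g^{-1}g'),
\end{equation}
where $\kappa$ vanishes outside $V$. For a finite group, richness provides such templates.

Number the observations from $1$ to $2n$, and let the $i$th be $\varphi_{\gamma_i}(f_{o_i,w_i})$. The \emph{addresses} $\omega_i=(o_i,\gamma_i)$ are i.i.d.\ and uniform on $\{1,\dots,H\}\times G$. The mark $w_i$ is a function of $i$, $o_i$ and a random element $\xi$ independent of the addresses. We include the randomness of the test in $\xi$.

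The view obtained by applying $h$ to observation $i$ has address $(o_i,h\gamma_i)$. Two views with addresses $(o,g)$ and $(o',g')$ are \emph{close} if $o=o'$ and $g^{-1}g'\in V$. After each request, compare the new view with the earlier ones, one at a time. Initially no index is \emph{exposed}. A comparison is an \emph{encounter} if the two views come from distinct indices, they are close, and at least one of these indices is unexposed. Both indices are exposed from then on.

After each comparison, the corresponding inner product is given by the following rule.
\begin{itemize}
\item For two views of one observation, obtained with $h$ and $h'$, it is $\kappa(h^{-1}h')$.
\item For two distinct exposed indices, it is computed from their addresses and $\xi$ by \eqref{eq:templates}.
\item In every other case it is zero.
\end{itemize}

For $k\ge0$, let $E_k$ count the pairs $(i,J)$ such that $i$ gets exposed and $J$ is a set of $k$ indices of family $o_i$ that are all still unexposed just after the encounter exposing $i$. In particular, $E_0$ is the number of exposed indices.

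\begin{lemma}\label{lem:search}
Let $\mu=T^2/(NH)$. For every $(n,T)$-Gram test and every $k\ge0$,
\[
\E E_k\le14\mu\binom{2n}kH^{-k}.
\]
\end{lemma}

The case $k=0$ adapts a counting argument for generic discrete logarithms \cite{Shoup,Yun}. The other cases show that the test cannot steer its encounters towards unusually large families.

\begin{proof}
Fix a set of $j$ comparisons among the at most $T^2/2$ possible ones. Consider a modified run that declares encounters at exactly these comparisons, without checking closeness, and answers the test by the rule above. The test is extended arbitrarily to answers that could not otherwise occur. The run is stopped and counted as a failure if a declared encounter involves equal indices or two indices that are already exposed.

The history of this run depends only on $\xi$ and on the exposed addresses. Given the history, the unexposed addresses are therefore still independent and uniform. So each declared encounter involves close views with conditional probability at most $2/(NH)$.

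If the first $j$ encounters of the true run occur at the chosen comparisons, then the two runs agree up to the last of them, and all $j$ declared pairs are close. A union bound shows that the true run has at least $j$ encounters with probability at most $\mu^j/j!$. Next,
\[
\sum_{j\ge1}\min(1,\mu^j/j!)\le7\mu .
\]
For $\mu\le1$ this follows from $e^\mu-1\le2\mu$. For $\mu>1$ it follows from $\mu^j/j!\le2^{-j}$ when $j>6\mu$. Each encounter exposes at most two indices, and hence $\E E_0\le14\mu$.

Now fix $J$. Consider the run in which every comparison between an index of $J$ and a different index is skipped and answered by zero. This run does not depend on $(\omega_j)_{j\in J}$. By the same argument, it exposes at most $14\mu$ indices in expectation. It agrees with the true run for as long as no index of $J$ has been exposed. So if $(i,J)$ is counted in $E_k$, then $i$ is exposed in this run and $o_j=o_i$ for all $j\in J$. Given the run and $o_i$, the latter event has probability $H^{-k}$. Summing over $i$ and $J$ proves the lemma.
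\end{proof}

In the lower bounds we draw $(P,Q)$ at random under each hypothesis. We then bound the Kullback--Leibler divergence between the two laws of a record that determines everything the test sees. By Pinsker's inequality, a small divergence forces the two rejection probabilities to be close. A test with both errors at most $1/4$ would make them differ by at least $1/2$.

\subsection{Small perturbations of all orbits}\label{sec:signs}

We use the paired perturbation of Paninski \cite{Paninski}. Let $H=\lfloor K/2\rfloor$ and $\eps\le1/2$, with marks in $\{-1,1\}$. Under the null, all marks are fair. Under the alternative, draw independent fair signs $z_o$. A mark in family $o$ then has mean $\eps z_o$ under $P$ and mean $-\eps z_o$ under $Q$. There are at most $K$ orbits, and the alternative has $|\beta|=\eps$ everywhere.

\begin{lemma}\label{lem:signs}
For every $(n,T)$-Gram test, the divergence of the null law of its transcript from the alternative law satisfies
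\[
\KL\lesssim\min\Big\{\frac{\eps^4n^2}K,\ \frac{\eps^2T^2}{NK},\ \frac{\eps^4(n+K)T^2}{NK^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on all addresses and on the randomness of the test. Their joint law is the same under both hypotheses. Put $v_i=w_i$ for the first sample and $v_i=-w_i$ for the second. Reveal $v_i$ when $i$ is exposed, one index at a time. The values revealed so far determine the next index to be exposed, and the full list determines the transcript.

Let $R_t^o$ be the sum of the first $t$ values revealed in family $o$. Under the alternative, the next value in this family has conditional mean $a=\eps\tanh(R_t^o\artanh\eps)$. Under the null it is fair. This step contributes
\[
-\tfrac12\log(1-a^2)\le a^2\le\min\big(\eps^2,4\eps^4(R_t^o)^2\big)
\]
to the divergence. Let $t_o$ be the final number of exposed indices in family $o$. By the chain rule, with expectations under the null,
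\begin{equation}\label{eq:chain}
\KL\le\E\sum_o\sum_{t<t_o}\min\big(\eps^2,4\eps^4(R_t^o)^2\big).
\end{equation}
This is at most $\eps^2\E E_0$, which gives the second bound by Lemma~\ref{lem:search}. For the first bound, reveal all $2n$ values in their natural order instead. Then $\E(R_t^o)^2=t$, and the same computation gives at most $4\eps^4\binom{2n}2/H$.

For the third bound, recall that for a simple random walk $R$ the processes
\[
R_t^4-\sum_{u<t}(6R_u^2+1)\qquad\mbox{and}\qquad R_t^4-6tR_t^2+3t^2+2t
\]
are martingales. They remain martingales when the walk is advanced at predictable times, as $R^o$ is. The second martingale and the Cauchy--Schwarz inequality give $\E(R^o_{t_o})^4\le36\,\E t_o^2$. The first then gives $\E\sum_{t<t_o}(R_t^o)^2\le6\,\E t_o^2$.

An ordered pair of exposed indices in one family consists of equal indices, of indices exposed at the same encounter, or of indices exposed at different encounters. Hence $\sum_ot_o^2\le2E_0+2E_1$. By Lemma~\ref{lem:search}, its expectation is at most $28\mu(1+2n/H)$. Inserting this into \eqref{eq:chain} completes the proof.
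\end{proof}

\subsection{Proof of Theorem~\ref{th:finite}}

The upper bound is Theorem~\ref{th:upper} with equality as the matching rule and $\eta=0$.

For the lower bound, multiplying $n$ and $T$ by a fixed integer cannot increase $\eps^*$, and it changes the claimed rate by a bounded factor. We may therefore assume that $n$ exceeds any given absolute constant. Lemma~\ref{lem:signs} gives
\[
\eps^*\gtrsim\min\bigg\{1,\ \frac{K^{1/4}}{n^{1/2}}+\Big(\frac{NK^2}{(n+K)T^2}\Big)^{1/4}+\frac{(NK)^{1/2}}T\bigg\}.
\]
This proves the theorem when $K<100n$. For $K\ge100n$, it remains to rule out testing at separation
\begin{equation}\label{eq:eps}
\eps=c\min\bigg\{1,\ \max\Big(\frac{K^{1/2}}{n^{3/4}},\Big(\frac{NK^2}{nT^2}\Big)^{1/4}\Big)\bigg\},
\end{equation}
where $c\le1/4$ is a small absolute constant. Since $\eps\ge cn^{-1/4}$, we may assume $\eps n\ge50$. As in \cite{Batu,Valiant,DK}, we hide light orbits among heavy ones. The number of heavy orbits in a family will be random, so that the light orbits stay hidden even when a whole family is revealed.

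\medskip
\textbf{The priors.} Put $H=n$, $a=2\eps$ and $B=\lfloor K/(100an)\rfloor\ge1$. Each family is independently \emph{active} with probability $a$.
\begin{itemize}
\item In an inactive family, the marks are uniform on $\{1,\dots,F\}$ under both $P$ and $Q$. Here $F$ is drawn independently for each family, as the minimum of $2B$ and a geometric variable of mean $2$.
\item In an active family under the null, the marks are uniform on $\{1,\dots,2B\}$.
\item In an active family under the alternative, they are uniform on $\{1,\dots,B\}$ under $P$ and on $\{B+1,\dots,2B\}$ under $Q$.
\end{itemize}
The expected number of orbits is at most $2n+2anB\le K/25$. Under each hypothesis, the pair thus lies outside $\mathcal C_K$ with probability at most $1/25$. Under the alternative, the total variation distance equals the fraction of active families. By Chebyshev's inequality, it is below $\eps$ with probability at most $4/(an)\le1/25$. A successful test would therefore have rejection probabilities differing by at least $1/2-3/25$.

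\medskip
\textbf{One family.} Condition on the addresses, and consider a family with $\nu$ observations. Let $\pi$ be their partition by equality of marks. Write $q$ for the law of $\pi$ in an inactive family, and $q_0,q_1$ for its laws in an active family under the two hypotheses. Both $q_0$ and $q_1$ give mass at least $1-\nu^2/(2B)$ to the partition into singletons. Hence
\[
\sum_\pi|q_0(\pi)-q_1(\pi)|\le\nu^2/B .
\]
Let $\pi$ have $b$ parts. If $b>2B$, it has probability zero in all cases. Otherwise
\[
q(\pi)\ge2^{-b}\,b!\,b^{-\nu}\ge(2e)^{-\nu}b^{b-\nu},\qquad q_0(\pi),\,q_1(\pi)\le B^{b-\nu}.
\]
For $b<\nu$ we have $(b/B)^{\nu-b}\le2^\nu\nu/B$, and for $b=\nu$ we have $|q_0(\pi)-q_1(\pi)|\le\nu^2/B$. In both cases $|q_0(\pi)-q_1(\pi)|/q(\pi)\le(4e)^\nu\nu^2/B$. We bound the divergence by the $\chi^2$-divergence and use $4e<12$. The divergence between the two laws $(1-a)q+aq_0$ and $(1-a)q+aq_1$ of $\pi$ is then at most
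\begin{equation}\label{eq:family}
\frac{a^2}{1-a}\sum_\pi\frac{(q_0(\pi)-q_1(\pi))^2}{q(\pi)}\le\frac{2a^2}{B^2}(4e)^\nu\nu^4\lesssim\frac{\eps^4n^2}{K^2}\,12^\nu .
\end{equation}

\textbf{All families.} Given the addresses, the partitions of different families are independent under both hypotheses. Let $\nu_o$ be the size of family $o$. If we reveal all partitions, then \eqref{eq:family} and $\E12^{\nu_o}=(1+11/n)^{2n}\le e^{22}$ give $\KL\lesssim\eps^4n^3/K^2$.

Alternatively, reveal the partition of a family only at the first encounter in that family, and call the family \emph{opened}. Together with the addresses and the randomness of the test, these partitions determine the transcript. By the chain rule,
\[
\KL\lesssim\frac{\eps^4n^2}{K^2}\,\E\sum_{o\text{ opened}}12^{\nu_o},
\]
with the expectation taken under the null. Just after the first encounter in family $o$, exactly $\nu_o-2$ of its indices are unexposed. Summing $11^{|J|}$ over their subsets $J$ gives $12^{\nu_o-2}$. Lemma~\ref{lem:search} therefore yields
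\[
\E\sum_{o\text{ opened}}12^{\nu_o}\le144\sum_{k\ge0}11^k\,\E E_k\lesssim\mu\Big(1+\frac{11}n\Big)^{2n}\lesssim\frac{T^2}{Nn}.
\]
Altogether $\KL\lesssim\eps^4\min\{n^3/K^2,\ nT^2/(NK^2)\}$. By \eqref{eq:eps} this is $O(c^4)$, which rules out a successful test when $c$ is small. \qed

\subsection{Proof of Theorem~\ref{th:smooth}}

In this proof, constants may depend on $\alpha,\Lambda,s,d,r$. Let $\rho\le1$ be the largest of the three terms in the statement. Since $d\le4s$,
\begin{equation}\label{eq:rho}
\rho^{-d/s}\le n^{2d/(4s+d)}\le n .
\end{equation}

\textbf{Upper bound.} Given $\delta\in(0,1]$, take the cells from (a) and the matching rule $\|x-y\|\le2\delta$. Put $K=\lfloor\Lambda\delta^{-d}\rfloor$, $N=\lceil(\Lambda/\delta)^r\rceil$ and $h_i=i/N$. If $x$ and $y$ share a cell, there is a $\tau$ with $\|y-\varphi_\tau(x)\|\le\delta$. By (b), $\varphi_g(y)$ matches $\varphi_{h_i}(x)$ whenever $g+\tau\in[(i-1)/N,i/N)$. This gives (M1), and (c) gives (M2) with $\eta=\Lambda(2\delta)^s$.

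Choose $\delta=c_1\eps^{1/s}$, with $c_1$ so small that $\eta^2\le\eps^2/C$. Then $K\asymp\eps^{-d/s}$ and $N\asymp\eps^{-r/s}$. Take $\eps=C_1\rho$ with $C_1$ large. If $\eps>1$, there is nothing to prove. Otherwise \eqref{eq:rho} gives $K\le n$, and the three terms of $\rho$ make the ratios
\[
\frac{n\eps^2}{K^{1/2}},\qquad\frac{nT^2\eps^4}{NK^2},\qquad\frac{T^2\eps^2}{NK}
\]
as large as we wish. Since $K\le n$, the ratio $n\eps^{4/3}/K^{2/3}\ge(n\eps^2/K^{1/2})^{2/3}$ is large as well. So \eqref{eq:cond} holds, and Theorem~\ref{th:upper} applies.

\medskip
\textbf{Lower bound.} Let $\eps=c\rho$ with $c$ small, and put $\delta=(2\eps)^{1/s}$. Fix a Lipschitz function $\psi$ on $\mathbb R$, supported in $[0,1]$ and of unit $L^2$-norm. Fix also orthonormal functions $e_{o,w}\in L^2([0,1])$. Define
\[
f_{o,w}(t,y)=\delta\sqrt{N/2}\;\psi(Nt)\,e_{o,w}(y),\qquad t\in[0,1).
\]
These templates satisfy \eqref{eq:templates}. For a constant $C_\psi$, they also satisfy
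\[
\|\varphi_\tau(f_{o,w})-f_{o,w}\|\le C_\psi\delta\min(1,N|\tau|)\le C_\psi\delta(N|\tau|)^{1/r}.
\]
Take $N=\lfloor(C_\psi\delta)^{-r}\rfloor$ and $K=\lfloor\delta^{-d}\rfloor$, which are at least $2$ when $c$ is small. Use the pairs of Section~\ref{sec:signs}. Property (b) holds by the choice of $N$. Points of distinct orbits are at distance exactly $\delta$. Hence (a) holds, with one cell at scales at least $\delta$ and at most $K$ cells at smaller scales. Property (c) holds because $\beta$ varies by at most $2\eps=\delta^s$.

We have $K\asymp\eps^{-d/s}$ and $N\asymp\eps^{-r/s}$, and \eqref{eq:rho} gives $n+K\lesssim c^{-d/s}n$. Lemma~\ref{lem:signs} now yields
\[
\KL\lesssim\min\big\{\eps^{4+d/s}n^2,\ \eps^{2+(d+r)/s}T^2,\ c^{-d/s}\eps^{4+(2d+r)/s}nT^2\big\}.
\]
Whichever of the three terms equals $\rho$, the corresponding entry is at most $c^2$. No test succeeds when $c$ is small. \qed

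\subsection{Proof of Theorem~\ref{th:balanced}}

We use templates satisfying \eqref{eq:templates}, with marks in $\{-1,1\}$ and uniform $\gamma_i$, but the families now have unequal probabilities. There are $H=\lceil K^{2/3}\rceil$ \emph{heavy} families of probability $1/(2H)$ each, and $L=\lfloor K/4\rfloor\ge H$ \emph{light} families of probability $1/(2L)$ each. Under the null, all marks are fair. Under the alternative, the marks in heavy families are fair, while those in light families equal $1$ under $P$ and $-1$ under $Q$. There are at most $K$ orbits, and the separation is $1/2$. Define the signed marks $v_i$ as in the proof of Lemma~\ref{lem:signs}.

Assume first that $S\le\sqrt N$ and $T=2nS\le c\sqrt NK^{2/3}$, where $c\le1/4$. Condition on the group elements chosen by the test. Let $\Gamma$ record which views have equal addresses. Its law is the same under both hypotheses. Join two indices if they have views with a common address. Each component of this graph lies in one family. The transcript is a function of $\Gamma$ and of the products $v_iv_j$ within components.

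A light component with at least three indices contains a path with two edges. Such a component exists with probability at most
\[
(2n)^3\Big(\frac{S^2}{NL}\Big)^2=\frac{T^3S}{N^2L^2}\lesssim c^3 .
\]
At this cost in total variation, we may modify the alternative by giving fair marks to such components. It then differs from the null only through the set $\mathcal L$ of light components $\{i,j\}$ of size two, on which $v_iv_j=1$.

Fix a component $\{i,j\}$, and condition on $\Gamma$ and on all other addresses. Then $\omega_j$ is determined by $\omega_i$. The absence of further equalities excludes at most $2ST\le NH/2$ values of $\omega_i$. Each remaining heavy value has weight $(2NH)^{-2}$, and each remaining light value has weight $(2NL)^{-2}$. The component is therefore light with conditional probability at most
\[
\frac{NL\,(2NL)^{-2}}{(NH/2)(2NH)^{-2}}=\frac{2H}L=:\theta .
\]
By successive conditioning, $\PP(\mathcal A\subseteq\mathcal L\mid\Gamma)\le\theta^{|\mathcal A|}$ for every set $\mathcal A$ of components of size two.

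Given $\Gamma$, the likelihood ratio of the modified alternative to the null is the average of $\prod_{\{i,j\}\in\mathcal L}(1+v_iv_j)$ over the conditional law of $\mathcal L$. Under the null, the products $v_iv_j$ are independent fair signs. The second moment of the ratio is thus
\[
\sum_{\mathcal A}\PP(\mathcal A\subseteq\mathcal L\mid\Gamma)^2\le(1+\theta^2)^{e(\Gamma)},
\]
where $e(\Gamma)$ is the number of components of size two. Taking logarithms and averaging over $\Gamma$, the divergence of the modified alternative from the null is at most
\[
\theta^2\,\E e(\Gamma)\le\theta^2\frac{T^2}{NH}\lesssim\frac{T^2H}{NK^2}\lesssim c^2 .
\]
For small $c$, no test distinguishes these two pairs with both errors at most $1/4$.

Finally, let $S>\sqrt N$. The transcript is a function of the independent variables $\gamma_i$ and of the partition of the observations into orbits. This partition is what a balanced test with one view per observation sees when the group is trivial. The case already treated, with $N=S=1$, gives $2n\ge cK^{2/3}$. Hence $T=2nS\ge c\sqrt NK^{2/3}$ in this case too. \qed

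\end{document}
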